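# ON THE UNIVERSALITY OF THE DISCREPANCY PRINCIPLE FOR REGULARISATION

Claude

*Autonomous unpublished manuscript*

Let $f_0$ be estimated from $n$ linear observations $y=K_nf_0+\varepsilon$, with random errors of known level $\sigma$, and let the loss be any seminorm. The discrepancy principle selects the least penalised $f$ with a small residual. We compare it with all other methods, allowing the seminorm that measures the residual to be chosen for the problem at hand. Suppose first that the errors are only known to be uncorrelated. It is shown that any confidence bound attained by any method, provided the bound satisfies a weak triangle inequality, is attained up to a constant factor and with the same confidence by the discrepancy principle with a quadratic discrepancy. In mean square, the corresponding result holds for regularisation with a fixed parameter. For independent normal errors and any convex symmetric set of solutions, we show that the minimax error equals a deterministic modulus of continuity up to a factor $O(\log n)$, and that a discrepancy principle is optimal within this factor. The factor is $O(\sqrt{\log n})$ for Hilbert seminorms and an absolute constant for the output error. For general seminorms, the ratio of the modulus to the minimax error can have order $\log n/\log\log n$.

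## 1. INTRODUCTION

Suppose that an element $f_0$ of a real linear space $W$ is observed through the data

$$y=K_nf_0+\varepsilon, \tag{1.1}$$

where $K_n:W\to\mathbb R^n$ is linear and $\varepsilon$ is a random error. The standard example is $(K_nf)_i=Kf(x_i)$, with $K$ an integral operator. The error of an estimate is measured in a seminorm $\|\cdot\|$ on $W$, and $|\cdot|$ will denote the Euclidean norm.

Given a penalty $J$ on $W$ and a seminorm $D$ on $\mathbb R^n$, a regularised solution is a minimiser of

$$D(K_nf-y)^2+\lambda J(f). \tag{1.2}$$

The discrepancy principle of Morozov [15] chooses $\lambda>0$ so that the first term equals 1. The resulting function solves the problem

$$\text{minimise } J(f)\quad\text{subject to}\quad D(K_nf-y)\le 1, \tag{1.3}$$

and we take (1.3) as the definition of the method. We call $D$ the discrepancy. The classical choice is $D(x)=|x|/(\sigma\sqrt n)$, where $\sigma^2$ is the error variance.

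For deterministic errors there is a simple and complete reason to use (1.3). Suppose that $f_0$ lies in a convex symmetric set $\Theta=\{J\le M\}$ and that $D(\varepsilon)<1$. Then every solution of (1.3) has error at most twice the modulus of continuity

$$\omega(D,\Theta)=\sup\{\|f\|: f\in\Theta,\ D(K_nf)<1\}, \tag{1.4}$$

and no method can guarantee an error smaller than $\omega(D,\Theta)$ (see [14]). This is true for every operator, every such set and every loss.

The theory for random errors is much less general. The above argument is of no use for the classical discrepancy, since its modulus does not usually tend to 0 as $n\to\infty$. Lukas [12], noting that the literature on the principle was largely deterministic, studies it for uncorrelated errors, a quadratic penalty and polynomially growing eigenvalues. He proves that for sufficiently smooth $f_0$ the "expected" discrepancy estimate has bounded inefficiency for the output error, whereas the expected generalised maximum likelihood (GML) estimate does not. Expected estimates depend on $f_0$, however, and cannot be computed. For the computed estimate and normal errors, Blanchard, Hoffmann and Reiß [1] obtain an oracle inequality with a remainder of order $\sigma^2n^{-1/2}$. Other discrepancies have been designed for particular problems, using weighted residuals [2, 20], truncated residuals [9] or maxima of linear functionals [8, 10].

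In this paper we ask whether the general deterministic theorem has a counterpart for random errors. Is there always a discrepancy for which (1.3) does nearly as well as the best possible method?

For the uncorrelated errors of [12], the answer is yes. In Theorem 3.1, we start from any estimator whose error is at most $\Omega(f_0)$ with probability at least $1-\alpha$, for all $f_0$ and all such errors. If $\Omega$ is even and satisfies a weak triangle inequality with constant $\kappa$, then there is a quadratic discrepancy for which (1.3), with $J=\Omega$, has error at most $4\kappa\Omega(f_0)$ with probability at least $1-\alpha$. The condition on $\Omega$ admits minimax bounds, oracle inequalities and sparsity bounds.

Theorem 3.2 shows that for bounds in mean square it is enough to use (1.2) with a fixed parameter. For diagonal quadratic losses, Theorem 3.3 shows that every estimator is matched within a factor 2 by one linear filter, simultaneously on all solid sets of solutions. For normal errors, Donoho, Liu and MacGibbon [7] prove near-optimality of linear filters on a single quadratically convex set, and show that it can fail without quadratic convexity. It follows from Theorem 3.3 that no computable rule attains the optimal mean square rates for two different degrees of smoothness, uniformly over uncorrelated errors.

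For independent normal errors, a connection with the deterministic modulus is known in special cases. Donoho [5] establishes it for the estimation of one linear functional. It is established up to logarithmic factors in [6] for Besov and Triebel classes. The closest result is that of Juditsky and Nemirovski [10]. They construct a computable polyhedral discrepancy which is minimax up to logarithmic factors for any operator, provided that $\Theta$ and the dual unit ball of the loss are spectratopes, a class of sets described by quadratic matrix inequalities. For the output error, Neykov [16] expresses the minimax rate on a bounded convex set by local entropy, and Chatterjee [3] shows that least squares need not attain it.

In Theorem 4.2, we treat every operator, every convex symmetric set and every seminorm. Let $e(\Theta)$ be the minimax root mean square error for independent normal errors, and let $\omega^*(\Theta)$ be the infimum of (1.4) over all $D$ with $P(D(\varepsilon)<1)\ge1/2$. Then

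$$e(\Theta)/9\le\omega^*(\Theta)\le C_n\,e(\Theta),$$

where $C_n=O(\log n)$ in general, $C_n=O(\sqrt{\log n})$ for Hilbert seminorms, and $C_n=5$ for the output error. Corollary 4.1 gives a single discrepancy for a nested sequence of sets, at a small extra cost. Theorem 4.3 shows that the general factor is sharp up to $\log\log n$. By Theorem 4.1, no logarithm is needed in a comparison with methods whose bounds hold for all sub-Gaussian errors.

These are existence results. The discrepancy depends on $K_n$, $\sigma$, the loss and the set or bound concerned, but not on $f_0$ or the data. We make no claim that it can be computed efficiently.

## 2. PRELIMINARY RESULTS

An estimator is a map $\delta:\mathbb R^n\to W$ such that $y\mapsto\|\delta(y)-f\|$ is Borel for each $f\in W$. For a positive semi-definite matrix $Q$, written $Q\ge0$, let $|x|_Q=(x^TQx)^{1/2}$.

We use the following classes of error distributions, with $\sigma>0$ fixed. The class $\mathcal U$ consists of those with mean 0 and covariance $\sigma^2I$; this is the error assumption of [12]. The class $\mathcal U_0$ consists of those with mean 0 and covariance at most $\sigma^2I$. The sub-Gaussian class $\mathcal S(\tau)$ consists of those with

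$$E\exp(v,\varepsilon)\le\exp(\tau^2|v|^2/2)\quad\text{for all }v\in\mathbb R^n.$$

Members of $\mathcal S(\tau)$ have mean 0 and covariance at most $\tau^2I$. Both $\mathcal U_0$ and $\mathcal S(\tau)$ contain the zero error.

Let $0<\alpha<1$. We say that $\delta$ *attains the bound $\Omega$ at level $\alpha$* for a class of errors if

$$P\big(\|\delta(K_nf+\varepsilon)-f\|>\Omega(f)\big)\le\alpha \tag{2.1}$$

for all $f\in W$ and all $\varepsilon$ in the class.

Our assumptions on bounds and on sets of solutions are as follows.

**ASSUMPTION 1.** The function $\Omega:W\to(0,\infty]$ is even, $\Omega(0)<\infty$, and there is $\kappa\ge1$ such that

$$\Omega\big((f-f')/2\big)\le\kappa\max\{\Omega(f),\Omega(f')\}\quad\text{for all }f,f'\in W.$$

**ASSUMPTION 2.** The set $\Theta\subset W$ is non-empty and convex, and $\Theta=-\Theta$.

Taking $f'=f$ in Assumption 1 gives $\Omega(0)\le\kappa\Omega(f)$. The assumption holds with $\kappa=1$ if $\Omega$ is a positive constant on a set satisfying Assumption 2 and is infinite elsewhere. It also holds with $\kappa=1$ for a positive non-decreasing function of any seminorm. It holds with $\kappa=\sqrt2$ if $\Omega(f)^2$ is proportional to one plus the number of non-zero coefficients of $f$ in a basis.

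A further example is the oracle bound $\Omega(f)^2=C(\inf_\lambda ER(\lambda)+\sigma^2/n)$, where $ER(\lambda)$ is the risk in [12] when the solution is $f$. There the squared bias increases with $\lambda$ and the variance decreases. Using for $(f-f')/2$ the smaller of the parameters for $f$ and $f'$ gives $\kappa=\sqrt2$.

Define the symmetric set

$$S_\Omega=\{K_nf:\ \|f\|>\Omega(0)+\Omega(f)\}.$$

**LEMMA 2.1.** *Suppose that Assumption 1 holds and $D\ge1$ on $S_\Omega$. If $D(\varepsilon)<1$, then every solution $\hat f$ of (1.3) with $J=\Omega$ satisfies $\|\hat f-f_0\|\le4\kappa\Omega(f_0)$.*

PROOF: Since $f_0$ is feasible, $\Omega(\hat f)\le\Omega(f_0)$. For $h=(\hat f-f_0)/2$ we have $D(K_nh)\le(1+D(\varepsilon))/2<1$. Hence $K_nh\notin S_\Omega$, and so $\|h\|\le\Omega(0)+\Omega(h)\le2\kappa\Omega(f_0)$. □

The same proof applies to any penalty $J$ of which $\Omega$ is a non-decreasing function. If the minimum in (1.3) is not attained, one may use any feasible point at which $\Omega$ is within a factor $1+\eta$ of its infimum. This multiplies the bound by $1+\eta$.

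**LEMMA 2.2.** *Suppose that $\delta$ attains $\Omega$ at level $\alpha$ for a class containing the zero error. Then $0\notin S_\Omega$, and $P(\varepsilon\in S_\Omega)\le\alpha$ for every finitely valued $\varepsilon$ in the class.*

PROOF: Applying (2.1) to the zero error gives $\|\delta(K_nf)-f\|\le\Omega(f)$ for all $f$. Therefore $\|\delta(0)\|\le\Omega(0)$, while $\|\delta(x)\|>\Omega(0)$ for all $x\in S_\Omega$. Now apply (2.1) with $f=0$. □

**LEMMA 2.3.** *For every Borel function $\varphi\ge0$, the suprema of $E\varphi(\varepsilon)$ over $\mathcal U$ and over $\mathcal U_0$ are equal.*

PROOF: Take a distribution in $\mathcal U_0$ with covariance $\Sigma$. Mix it, with weights $1-\eta$ and $\eta$, with the centred normal distribution of covariance $\eta^{-1}(\sigma^2I-(1-\eta)\Sigma)$. The mixture is in $\mathcal U$, and its mean of $\varphi$ is at least $1-\eta$ times the original one. Let $\eta\to0$. □

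We shall use the minimax theorem in the following form [19]. Let a real function on a product of two convex sets be continuous and convex in one variable, and continuous and concave in the other. If one of the sets is compact, then the infimum over the first variable and the supremum over the second can be interchanged.

**LEMMA 2.4.** *Let $\{F_t\}$ be a family of continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of the $F_t$ is non-positive at some point, then there is a point at which all the $F_t$ are non-positive.*

PROOF: For a finite family this is the minimax theorem. The general case follows from the finite intersection property. □

Let $\zeta\sim N(0,\sigma^2I)$, and let $\mathcal D$ be the set of seminorms $D$ on $\mathbb R^n$ with $P(D(\zeta)<1)\ge1/2$.

**LEMMA 2.5.** *If $D\in\mathcal D$, then $D(x)\le3|x|/(2\sigma)$ and*

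$$P\big(D(\zeta)\ge1+3s/2\big)\le e^{-s^2/2},\quad s>0.$$

*Consequently $ED(\zeta)<3$ and $[E(1+D(\zeta))^2]^{1/2}<9/2$.*

PROOF: The seminorm $D$ is a supremum of functions $|(v,\cdot)|$. For each of them $P(|(v,\zeta)|<1)\ge1/2$, so $\sigma|v|\le1.49$. By the Gaussian isoperimetric inequality [11], the probability that $\zeta$ is farther than $s\sigma$ from a set of probability at least $1/2$ is at most $e^{-s^2/2}$. Applying this to $\{D<1\}$ gives the tail bound. Integration bounds the two moments by $1+\frac32\sqrt{\pi/2}$ and $2+\frac32\sqrt2$ respectively. □

## 3. OPTIMALITY FOR UNCORRELATED ERRORS

The first theorem shows that a confidence bound valid for all uncorrelated errors always comes from a deterministic stability estimate. The duality in its proof is of the kind used for sharp multivariate Chebyshev inequalities [13] and in Pietsch's domination theorem [17].

**THEOREM 3.1.** *Suppose that Assumption 1 holds and some estimator attains $\Omega$ at level $\alpha$ for $\mathcal U$. Then there is $Q\ge0$ with $\sigma^2\operatorname{tr}Q=\alpha$ such that*

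$$|K_nf|_Q<1\quad\text{implies}\quad\|f\|\le\Omega(0)+\Omega(f). \tag{3.1}$$

*For every $f_0\in W$ and every error distribution in $\mathcal U$, with probability at least $1-\alpha$, all solutions of (1.3) with $J=\Omega$ and $D=|\cdot|_Q$ satisfy*

$$\|\hat f-f_0\|\le4\kappa\,\Omega(f_0).$$

PROOF: By Lemma 2.3, the estimator attains $\Omega$ at level $\alpha$ for $\mathcal U_0$, so Lemma 2.2 applies. Take finitely many points $x_j\in S_\Omega$ and probabilities $\pi_j$. Let $\mu>0$ be the largest eigenvalue of $\Sigma=\sum\pi_jx_jx_j^T$, and put $p=\min\{1,\sigma^2/\mu\}$.

Let $\varepsilon$ equal $x_j$ or $-x_j$ with probability $p\pi_j/2$ each, and 0 otherwise. Its covariance is $p\Sigma$, so it is in $\mathcal U_0$. By Lemma 2.2, $p\le\alpha<1$, and hence $\mu\ge\sigma^2/\alpha$. If $v$ is a unit eigenvector for $\mu$ and $Q=\alpha\sigma^{-2}vv^T$, then

$$\sum_j\pi_j\big(1-x_j^TQx_j\big)=1-\alpha\mu/\sigma^2\le0.$$

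Apply Lemma 2.4 to the affine functions $Q\mapsto1-x^TQx$, $x\in S_\Omega$, on the set $\{Q\ge0:\sigma^2\operatorname{tr}Q=\alpha\}$. This gives one $Q$ with $|x|_Q\ge1$ on all of $S_\Omega$, which is (3.1).

For errors in $\mathcal U$ we have $E|\varepsilon|_Q^2=\alpha$, so $P(|\varepsilon|_Q\ge1)\le\alpha$. The result follows from Lemma 2.1. □

In particular, the minimax error is determined by a deterministic modulus. Let $e_\alpha(\Theta)$ be the infimum of those $t>0$ for which some estimator has $P(\|\delta(y)-f_0\|>t)\le\alpha$ for all $f_0\in\Theta$ and all errors in $\mathcal U$.

**COROLLARY 3.1.** *Under Assumption 2, let $\omega_\alpha$ be the infimum of $\omega(|\cdot|_Q,\Theta)$ over $Q\ge0$ with $\sigma^2\operatorname{tr}Q=\alpha$. Then $\omega_\alpha/2\le e_\alpha(\Theta)\le2\omega_\alpha$.*

PROOF: For $t>e_\alpha(\Theta)$, use (3.1) with $\Omega=t$ on $\Theta$ and $\Omega=\infty$ elsewhere. This gives $\omega_\alpha\le2t$.

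Conversely, fix $Q$ and a sequence $f_j\in\Theta$ with $\{K_nf_j\}$ dense in $K_n\Theta$. Let $\delta(y)$ be the first $f_j$ with $|K_nf_j-y|_Q<1$, or 0 if there is none. When $|\varepsilon|_Q<1$, such an $f_j$ exists and $(f_j-f_0)/2$ belongs to the set in (1.4). □

For bounds in mean square, the parameter need not be chosen from the data at all.

**THEOREM 3.2.** *Suppose that Assumption 1 holds and some estimator satisfies $E\|\delta(y)-f_0\|^2\le\Omega(f_0)^2$ for all $f_0\in W$ and all errors in $\mathcal U$. Then there is $Q\ge0$ such that any estimator $\hat f$ which minimises*

$$|K_nf-y|_Q^2+\Omega(f)^2$$

*satisfies $E\|\hat f-f_0\|^2\le72\kappa^4\Omega(f_0)^2$ for all $f_0\in W$ and all errors in $\mathcal U$.*

PROOF: By Lemma 2.3, the hypothesis extends to $\mathcal U_0$. Put $\psi(f)=\max\{0,\|f\|-\Omega(f)\}^2$. The zero error shows that $\psi(f)\le\|\delta(\pm K_nf)\|^2$.

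Given finitely many $f_j$ and probabilities $\pi_j$, put $x_j=K_nf_j$, and define $\mu$, $p$ and $\varepsilon$ as in the proof of Theorem 3.1, with $p=1$ if $\mu=0$. The bound at $f_0=0$ gives $p\sum\pi_j\psi(f_j)\le\Omega(0)^2$. Therefore

$$\sum_j\pi_j\psi(f_j)\le\Omega(0)^2(1+\mu/\sigma^2).$$

On the set $\{Q\ge0:\sigma^2\operatorname{tr}Q=\Omega(0)^2\}$, the maximum of $\sum\pi_j|x_j|_Q^2$ is $\Omega(0)^2\mu/\sigma^2$. By Lemma 2.4, this set contains a $Q$ with $\psi(f)\le\Omega(0)^2+|K_nf|_Q^2$ for all $f$. Hence

$$\|f\|\le\Omega(f)+\Omega(0)+|K_nf|_Q. \tag{3.2}$$

Let $T^2=|\varepsilon|_Q^2+\Omega(f_0)^2$, which is the value of the minimised functional at $f_0$. For $h=(\hat f-f_0)/2$ we have $|K_nh|_Q\le T$, $\Omega(h)\le\kappa T$ and $\Omega(0)\le\kappa T$. From (3.2), $\|\hat f-f_0\|\le6\kappa T$. Finally, $ET^2=\Omega(0)^2+\Omega(f_0)^2\le2\kappa^2\Omega(f_0)^2$. □

For the losses that arise from a spectral decomposition, the method can even be taken to be linear. Let $W=\mathbb R^n$ and $K_n=I$, let $\{w_\nu\}$ be an orthonormal basis, and write $g_\nu=(g,w_\nu)$. Let $\|g\|^2=\sum a_\nu g_\nu^2$, where the weights $a_\nu\ge0$ carry the ill-posedness of the problem.

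A set is *solid* if, with each $g$, it contains the box $B(g)=\{g':|g'_\nu|\le|g_\nu|\text{ for all }\nu\}$. It need not be convex. Let $R(\delta,\Theta)$ be the supremum of $E\|\delta(g+\varepsilon)-g\|^2$ over $g\in\Theta$ and errors in $\mathcal U$.

**THEOREM 3.3.** *In this setting, for every estimator $\delta$ there is $h\in[0,1]^n$ such that the linear filter $Hy=\sum h_\nu(y,w_\nu)w_\nu$ satisfies*

$$R(H,\Theta)\le2R(\delta,\Theta)\quad\text{for all non-empty solid sets }\Theta.$$

PROOF: We may take $\sigma=1$. The mean square error of $H$ at $g$ is

$$F(h,g)=\sum_\nu a_\nu\big[(1-h_\nu)^2g_\nu^2+h_\nu^2\big].$$

It suffices to find $h$ with $F(h,g)\le2R(\delta,B(g))$ whenever the right hand side is finite. Take finitely many such points $g^j$ and probabilities $\pi_j$, and put $s_\nu=\sum_j\pi_j(g^j_\nu)^2$. Then

$$\min_h\sum_j\pi_jF(h,g^j)=\sum_\nu\frac{a_\nu s_\nu}{1+s_\nu}\le\sum_\nu a_\nu\min\{s_\nu,1\}. \tag{3.3}$$

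Draw $j$ with probability $\pi_j$, and let $u_\nu=\pm g_\nu^j/\max\{1,s_\nu^{1/2}\}$ with independent fair signs. Then $u\in B(g^j)$. Also $u$ has mean 0, and its covariance is diagonal in the basis $\{w_\nu\}$ with entries $\min\{s_\nu,1\}$.

An independent copy $u'$ of $u$ is therefore an error in $\mathcal U_0$. The observation $u+u'$ is unchanged when $u$ and $u'$ are exchanged. By Lemma 2.3,

$$\sum_j\pi_jR(\delta,B(g^j))\ge E\|\delta(u+u')-u\|^2\ge\tfrac14E\|u-u'\|^2=\tfrac12\sum_\nu a_\nu\min\{s_\nu,1\}.$$

Together with (3.3), this verifies the hypothesis of Lemma 2.4. □

The discrete versions of the losses $L_\rho$ and of the balls in $W_\beta$ used in [12] correspond to

$$a_\nu=n^{-1}\nu^{\rho r},\qquad\Theta_\beta=\Big\{g:n^{-1}\sum\nu^{\beta r}g_\nu^2\le1\Big\},$$

where $r>1$ and $0\le\rho<\beta$. For fixed $\sigma$, the optimal rate on $\Theta_\beta$ is $r_n=n^{-(\beta-\rho)r/(\beta r+1)}$.

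**COROLLARY 3.2.** *If $R(\delta_n,\Theta_\beta)=O(r_n)$, then $R(\delta_n,\{0\})\ge cr_n$ for some $c>0$ and all large $n$.*

PROOF: Let $H$ be the filter given by Theorem 3.3. Its squared bias at $(n\nu^{-\beta r})^{1/2}w_\nu\in\Theta_\beta$ is $(1-h_\nu)^2\nu^{-(\beta-\rho)r}$, which must be $O(r_n)$ uniformly in $\nu$. Thus $h_\nu\ge1/2$ for $\nu\le c'n^{1/(\beta r+1)}$, with some $c'>0$. It follows that $2R(\delta_n,\{0\})\ge\sigma^2\sum a_\nu h_\nu^2\ge2cr_n$. □

Hence a rule that has the optimal rate on $\Theta_\beta$ for all uncorrelated errors cannot have the optimal rate, in the same uniform sense, on any smoother ball. This applies to the computed discrepancy, GML and cross-validation estimates alike.

## 4. OPTIMALITY FOR NORMAL ERRORS

For normal errors we allow general seminorms as discrepancies. The following lemma replaces the eigenvalue argument of section 3. Its proof uses the duality between convex functions and martingale couplings, which goes back to Strassen [21]. A related duality between sub-Gaussian distributions and convex sets of large Gaussian measure is used by Dadush, Garg, Lovett and Nikolov [4].

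**LEMMA 4.1.** *Let $S\subset\mathbb R^n\setminus\{0\}$ be symmetric, let $0<\alpha<1$, and let $\xi\sim N(0,\tau^2I)$ with $\tau>0$. Suppose that $P(x\in S)\le\alpha$ for every random vector $x$ in $\mathcal S(\tau)$ taking finitely many values, all in $S\cup\{0\}$. Then there is a seminorm $D$ such that $D\ge1$ on $S$ and $P(D(\xi)<1)\ge1-\alpha$.*

PROOF: If $S$ is empty, take $D=0$. Otherwise let $\{x_1,\dots,x_m\}$ be a finite symmetric subset of $S$. Put $x_0=0$, $a_0=0$, and $a_j=1$ for $j\ge1$. For $v=(v_0,\dots,v_m)$ with $v_j\in\mathbb R^n$, define the convex function

$$\phi_v(z)=\max_{0\le j\le m}\{a_j+(v_j,z-x_j)\}.$$

Then $\phi_v(x_j)\ge a_j$, and

$$E\phi_v(\xi)=\max_p\ E\sum_jp_j(\xi)\{a_j+(v_j,\xi-x_j)\}, \tag{4.1}$$

where $p$ ranges over measurable maps into the probability simplex. These maps form a convex, weakly compact set in $L^2$ of the distribution of $\xi$. The expression maximised in (4.1) is affine and continuous in each of $p$ and $v$, so the minimax theorem applies.

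For fixed $p$, its infimum over $v$ is $-\infty$ unless $Ep_j(\xi)(\xi-x_j)=0$ for all $j$. In the latter case, given $\xi$, let $x=x_j$ with probability $p_j(\xi)$. Then $x=E(\xi\mid x)$, so $x$ is in $\mathcal S(\tau)$ by Jensen's inequality, and the expression equals $P(x\in S)\le\alpha$. We conclude that $\inf_vE\phi_v(\xi)\le\alpha$.

Now take increasing finite symmetric sets $S_k\subset S$ whose union is dense in $S$. Replacing $\phi_v(z)$ by $(\phi_v(z)+\phi_v(-z))/2$, we obtain even convex functions $\phi_k$ with

$$\phi_k\ge\phi_k(0)\ge0,\qquad\phi_k\ge1\text{ on }S_k,\qquad E\phi_k(\xi)\le\alpha+1/k.$$

The value of a convex function at a point is at most its average over the unit ball about that point. Hence the $\phi_k$ are locally uniformly bounded, and a subsequence converges locally uniformly to an even convex function $\phi\ge0$. By continuity $\phi\ge1$ on $S$, and by Fatou's lemma $E\phi(\xi)\le\alpha$.

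The set $\{\phi<1\}$ is therefore open, convex, symmetric and disjoint from $S$, and it has probability at least $1-\alpha$. Let $D$ be its Minkowski functional. □

**THEOREM 4.1.** *Suppose that Assumption 1 holds and some estimator attains $\Omega$ at level $\alpha$ for $\mathcal S(\sigma)$. Then there is a discrepancy $D$ with the following property. For every $f_0\in W$ and for $\varepsilon\sim N(0,\sigma^2I)$, with probability at least $1-\alpha$, all solutions of (1.3) with $J=\Omega$ satisfy $\|\hat f-f_0\|\le4\kappa\Omega(f_0)$.*

PROOF: By Lemma 2.2, Lemma 4.1 applies to $S_\Omega$ with $\tau=\sigma$. Now use Lemma 2.1. □

We turn to a comparison with estimators that need only work for normal errors. Define

$$e(\Theta)=\inf_\delta\sup_{f\in\Theta}\big[E\|\delta(K_nf+\zeta)-f\|^2\big]^{1/2},\qquad\omega^*(\Theta)=\inf_{D\in\mathcal D}\omega(D,\Theta).$$

The preceding proofs all used a random signal as an admissible error, and this is no longer possible. Instead we observe the random signal in normal noise, replace it by its posterior mean, and repeat. Each step moves the signal by at most a multiple of $e(\Theta)$ on average, and removes at least three quarters of the energy of its image under $K_n$. The second fact is the next lemma. It uses the information bound for conditional means of sub-Gaussian variables (compare [18]).

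**LEMMA 4.2.** *Let $x$ be a bounded random vector in $\mathcal S(1/2)$, let $\xi\sim N(0,I)$ be independent of $x$, and let $x'=E(x\mid x+\xi)$. Then $x'$ is in $\mathcal S(1/2)$ and $E|x'|^2\le\frac14E|x|^2$.*

PROOF: The first statement follows from Jensen's inequality. Let $\Pi$ be the distribution of $x$, and let $\Pi_y$ be its conditional distribution given $y=x+\xi$. The variational inequality for relative entropy gives, for every $v$,

$$\mathrm{KL}(\Pi_y,\Pi)\ge(v,x')-\log E\exp(v,x)\ge(v,x')-|v|^2/8.$$

For each $y$ take $v=4x'$, which gives $\mathrm{KL}(\Pi_y,\Pi)\ge2|x'|^2$. The mean of the left hand side is the mutual information of $x$ and $y$. This is at most

$$E\,\mathrm{KL}\big(N(x,I),N(0,I)\big)=\tfrac12E|x|^2,$$

and the result follows. □

**THEOREM 4.2.** *Suppose that Assumption 2 holds. Let $L=\lceil\log_4n\rceil$, and define*

(a) *$C_n=8L+20$ for an arbitrary seminorm;*

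(b) *$C_n=4(L+20)^{1/2}$ if the seminorm comes from a positive semi-definite inner product;*

(c) *$C_n=5$ if $\|f\|=n^{-1/2}|K_nf|$.*

*Then there is $D\in\mathcal D$ with $\omega(D,\Theta)\le C_ne(\Theta)$, and*

$$e(\Theta)/9\le\omega^*(\Theta)\le C_n\,e(\Theta).$$

PROOF: Take $\sigma=1$ and write $e=e(\Theta)$. We first prove the left hand inequality. Let $D\in\mathcal D$, and choose $f_j\in\Theta$ with $\{K_nf_j\}$ dense in $K_n\Theta$. Let $\delta(y)$ be the first $f_j$ with

$$D(K_nf_j-y)<1+\inf_iD(K_nf_i-y).$$

If $f_0\in\Theta$, then $h=(\delta(y)-f_0)/2$ lies in $\Theta$ and $D(K_nh)<1+D(\varepsilon)$. Scaling $h$ gives

$$\|\delta(y)-f_0\|\le2(1+D(\varepsilon))\,\omega(D,\Theta). \tag{4.2}$$

By Lemma 2.5, $e\le9\omega(D,\Theta)$.

For the remaining assertions we may assume $e<\infty$. Let $f\in\Theta$ with $|K_nf|\le1$, and let $p_\pm$ be the densities of $N(\pm K_nf,I)$. For any estimator,

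$$\int\big(\|\delta-f\|p_++\|\delta+f\|p_-\big)\ge2\|f\|\int\min\{p_+,p_-\}\ge\|f\|/2,$$

since the last integral is at least $P(|N(0,1)|>1)>1/4$. Thus $\|f\|\le4e$. By scaling,

$$\|f\|\le4e\max\{1,|K_nf|\}\quad\text{for all }f\in\Theta. \tag{4.3}$$

We claim that if $u$ is a finitely valued random element of $\Theta$, and $K_nu$ is in $\mathcal S(1/2)$, then

$$E\|u\|\le C_ne/4. \tag{4.4}$$

Let $\xi_1,\xi_2,\dots$ be independent $N(0,I)$ vectors, independent of $u$. Put $u_0=u$ and

$$y_k=K_nu_{k-1}+\xi_k,\qquad u_k=E(u_{k-1}\mid y_k).$$

Each $u_k$ lies in the convex hull of the values of $u$, which is a finite-dimensional compact subset of $\Theta$. Since $E|K_nu|^2\le n/4$, Lemma 4.2 gives $E|K_nu_L|^2\le1/4$. Hence, from (4.3),

$$E\|u_L\|^2\le20e^2. \tag{4.5}$$

Because $u_{k-1}$ lies in $\Theta$ and is independent of $\xi_k$, we also have

$$\inf_\delta E\|u_{k-1}-\delta(y_k)\|^2\le e^2. \tag{4.6}$$

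In case (a), Jensen's inequality gives $E\|u_k-\delta(y_k)\|\le E\|u_{k-1}-\delta(y_k)\|$. So by (4.6), $E\|u_{k-1}-u_k\|\le2e$. Summing over $k\le L$ and using (4.5) gives $E\|u\|\le(2L+5)e$.

In case (b), the conditional mean minimises the mean square error, so (4.6) gives

$$E\|u_{k-1}\|^2-E\|u_k\|^2=E\|u_{k-1}-u_k\|^2\le e^2. \tag{4.7}$$

Summing gives $E\|u\|^2\le(L+20)e^2$.

In case (c), (4.7) with $k=1$ and Lemma 4.2 give $E\|u\|^2\le e^2+\frac14E\|u\|^2$, so $E\|u\|^2\le4e^2/3$. This proves (4.4) in all three cases.

Now let

$$S=\{K_nf:\ f\in\Theta,\ \|f\|>C_ne/2\}.$$

This set is symmetric. It does not contain 0, by (4.3) in cases (a) and (b) and trivially in case (c). Let $x$ be in $\mathcal S(1/2)$ and take finitely many values in $S\cup\{0\}$. Choosing a preimage for each value, we can write $x=K_nu$, where $u\in\Theta$ is finitely valued and $\|u\|>C_ne/2$ whenever $x\in S$. By (4.4), $P(x\in S)\le1/2$.

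Lemma 4.1 with $\tau=\alpha=1/2$ gives a seminorm $D_0$ such that $D_0\ge1$ on $S$ and $D=D_0/2\in\mathcal D$. If $f\in\Theta$ and $D(K_nf)<1$, then $K_n(f/2)\notin S$, and so $\|f\|\le C_ne$. □

In practice the size and smoothness of $f_0$ are unknown. The next result shows that one discrepancy can serve for a nested sequence of sets.

**COROLLARY 4.1.** *Let $\Theta_1\subset\Theta_2\subset\cdots$ satisfy Assumption 2, let $J(f)=\inf\{j:f\in\Theta_j\}$, and let $0<\alpha<1$. There is a discrepancy $D$ such that, for $\varepsilon\sim N(0,\sigma^2I)$, the following holds with probability at least $1-\alpha$. For all $j$ and all $f_0\in\Theta_j$, every solution of (1.3) satisfies*

$$\|\hat f-f_0\|\le\Big(2+3\sqrt{2\log(2j^2/\alpha)}\Big)\,C_n\,e(\Theta_j).$$

PROOF: Let $D_j$ be given by Theorem 4.2 for $\Theta_j$. Put $t_j=1+\frac32\sqrt{2\log(2j^2/\alpha)}$ and $D=\sup_jD_j/t_j$. By Lemma 2.5, $D$ is finite, and $D_j(\varepsilon)<t_j$ for all $j$ except on an event of probability at most $\sum\alpha/(2j^2)<\alpha$.

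Outside this event $f_0$ is feasible, so $\hat f\in\Theta_j$. Then $(\hat f-f_0)/(2t_j)$ belongs to the set defining $\omega(D_j,\Theta_j)$, and the bound follows. □

The guarantee in Theorem 4.2 is not tied to normality. Talagrand's comparison theorem [11, Theorem 12.16] gives an absolute constant $C$ such that $ED(\varepsilon)\le C\,ED(\zeta)$ for every seminorm $D$ and every $\varepsilon$ in $\mathcal S(\sigma)$. By (4.2), one minimum discrepancy estimator therefore has mean error $O(C_ne(\Theta))$ on $\Theta$ for all sub-Gaussian errors, independent or not.

Lastly we show that the logarithm in case (a) cannot be removed. The example is a tree with $L$ levels. Every set $\{D<1\}$ with $D\in\mathcal D$ contains a signal that accumulates along a whole branch. Under normal errors, however, the few branches that carry signal can be detected from the sizes of the observations.

**THEOREM 4.3.** *There is $c>0$ such that, for infinitely many $n$, there are a seminorm on $W=\mathbb R^n$ and a compact set $\Theta$ satisfying Assumption 2 for which, with $K_n=I$ and $\sigma=1$,*

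$$e(\Theta)\le16\qquad\text{and}\qquad\omega^*(\Theta)\ge c\,\frac{\log n}{\log\log n}.$$

PROOF: Let $L$ be a large integer and $d_k=L^{5k}$, $k=1,\dots,L$. A *path* is a sequence $z=(z_1,\dots,z_L)$ with $z_k\in\{-1,1\}^{d_k}$. Its *node* at level $k$ is $s_k=(z_1,\dots,z_{k-1})$. There are at most $2^{2d_k/L^5}$ nodes at level $k$.

Assign to each node $s$ at level $k$ a unit vector $b_s\in\mathbb R^{d_k}$, so that $|(b_s,b_t)|\le1/L$ for distinct nodes at that level. This is possible for large $L$, because a pair of independent normalised random sign vectors violates the condition with probability at most $2\exp(-d_k/(2L^2))$.

Let $W$ consist of the sequences $f=(F_1,\dots,F_L)$, where $F_k$ is a $d_k\times d_k$ matrix. Then $n=\sum d_k^2$ lies between $L^{10L}$ and $2L^{10L}$, so $L\ge\log n/(11\log\log n)$. For a node $s$ at level $k$ and a path $z$, define

$$f[s]=d_k^{-1/2}F_k^Tb_s,\qquad\ell_z(f)=\sum_{k=1}^Ld_k^{-1/2}(f[s_k],z_k),\qquad\|f\|=\max_z|\ell_z(f)|.$$

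Let $\Theta$ be the set of $f$ such that each $F_k$ is a convex combination of matrices $b_sw^T$, with $s$ at level $k$ and $|w|\le d_k^{1/2}$.

We first bound the modulus from below. Write the normal error as $\varepsilon=(G_1,\dots,G_L)$. Define a random path recursively by letting $z_k$ be the vector of signs of $G_k^Tb_{s_k}$. The event that this path takes a given value imposes one sign condition on each of the independent matrices $G_k$. Therefore $u=E(\varepsilon\mid z)$ has components $(2/\pi)^{1/2}b_{s_k}z_k^T$.

It follows that $u\in\Theta$ and $\|u\|\ge\ell_z(u)=(2/\pi)^{1/2}L$. If $D\in\mathcal D$, then $ED(u)\le ED(\varepsilon)<3$, by Jensen's inequality and Lemma 2.5. So some value of $u$ has $D(u/3)<1$, and hence $\omega(D,\Theta)\ge L/4$.

We now construct an estimator. Fix $f\in\Theta$, and let $\pi_s$ be the total weight of the node $s$ in a convex combination representing $F_k$. Then

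$$|f[s]|\le\min\{1,\pi_s+1/L\}.$$

In particular $\|f\|\le L$. Call $s$ *heavy* if $|f[s]|>2/L$. There are at most $L$ heavy nodes at each level.

We have $y[s]=f[s]+\varepsilon[s]$, where $\varepsilon[s]\sim N(0,d_k^{-1}I)$. Consider the following two events.

(i) For every node $s$, $\big||y[s]|^2-|f[s]|^2-1\big|\le L^{-2}$.

(ii) Whenever $(z_1,\dots,z_k)$ is a heavy node or an initial segment of one, $d_k^{-1/2}|(\varepsilon[s_k],z_k)|\le1/L$.

By the normal and chi-squared tail bounds, (i) fails at a given node of level $k$ with probability at most $4\exp(-c'd_k/L^4)$, where $c'>0$ is absolute. Summing over all nodes gives at most $4L\exp(-c'L/2)$ for large $L$. Event (ii) concerns at most $L^3$ centred normal variables, determined by $f$, each with variance at most $L^{-5}$. It fails with probability at most $2L^3\exp(-L^3/2)$. Hence, for large $L$, both events hold with probability at least $1-L^{-2}$, uniformly in $f\in\Theta$.

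Say that $s$ is *kept* if $|y[s]|^2>1+5L^{-2}$, and estimate $\ell_z(f)$ by

$$\hat\ell_z=\sum_{k:\ s_k\text{ kept}}d_k^{-1/2}(y[s_k],z_k).$$

Suppose that (i) and (ii) hold, and fix any path $z$. By (i), every kept node is heavy, and every other node has $|f[s]|\le\sqrt6/L$. So the omitted terms contribute at most 3 to $|\hat\ell_z-\ell_z(f)|$.

At the last kept node $s$ on the path, if there is one, the error term is at most $|\varepsilon[s]|\le|y[s]|+|f[s]|\le3$. For each earlier kept node $s_k$, the sequence $(z_1,\dots,z_k)$ is the heavy node $s$ or an initial segment of it. By (ii), these error terms total at most 1. Therefore

$$\max_z|\hat\ell_z-\ell_z(f)|\le7.$$

Fix a finite subset of $\Theta$ that is within distance 1, in $\|\cdot\|$, of every point of $\Theta$. Let $\delta(y)$ be its first element that minimises $\max_z|\hat\ell_z-\ell_z(\cdot)|$. Then $\|\delta(y)-f\|\le15$ when (i) and (ii) hold, and $\|\delta(y)-f\|\le2L$ always. Thus $e(\Theta)^2\le15^2+4<16^2$. □

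The vector $u$ in this proof is in $\mathcal S(1)$. The data $y=u$ can arise from the solution $u$ with zero error, or from the solution 0 with error $u$. Consequently every estimator has mean error at least $L/3$ for some $f_0\in\Theta$ and some error in $\mathcal S(1)$. In this example, then, the logarithmic loss is shared by every method whose guarantee extends to all sub-Gaussian errors.

We have not determined whether the largest ratio $\omega^*/e$ has order exactly $\log n$, nor whether the factor in case (b) of Theorem 4.2 is sharp.

## REFERENCES

[1] G. Blanchard, M. Hoffmann and M. Reiß, 'Optimal adaptation for early stopping in statistical inverse problems', *SIAM/ASA J. Uncertain. Quantif.* **6** (2018), 1043–1075.

[2] G. Blanchard and P. Mathé, 'Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration', *Inverse Problems* **28** (2012), 115011.

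[3] S. Chatterjee, 'A new perspective on least squares under convex constraint', *Ann. Statist.* **42** (2014), 2340–2381.

[4] D. Dadush, S. Garg, S. Lovett and A. Nikolov, 'Towards a constructive version of Banaszczyk's vector balancing theorem', *Theory Comput.* **15** (2019), Article 15.

[5] D.L. Donoho, 'Statistical estimation and optimal recovery', *Ann. Statist.* **22** (1994), 238–270.

[6] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian and D. Picard, 'Wavelet shrinkage: asymptopia?', *J. Roy. Statist. Soc. Ser. B* **57** (1995), 301–369.

[7] D.L. Donoho, R.C. Liu and B. MacGibbon, 'Minimax risk over hyperrectangles, and implications', *Ann. Statist.* **18** (1990), 1416–1437.

[8] K. Frick, P. Marnitz and A. Munk, 'Shape-constrained regularization by statistical multiresolution for inverse problems: asymptotic analysis', *Inverse Problems* **28** (2012), 065006.

[9] T. Jahn, 'Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise', arXiv:2104.06184 (2021).

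[10] A. Juditsky and A. Nemirovski, 'On polyhedral estimation of signals via indirect observations', *Electron. J. Stat.* **14** (2020), 458–502.

[11] M. Ledoux and M. Talagrand, *Probability in Banach spaces* (Springer-Verlag, Berlin, 1991).

[12] M.A. Lukas, 'On the discrepancy principle and generalised maximum likelihood for regularisation', *Bull. Austral. Math. Soc.* **52** (1995), 399–424.

[13] A.W. Marshall and I. Olkin, 'Multivariate Chebyshev inequalities', *Ann. Math. Statist.* **31** (1960), 1001–1014.

[14] C.A. Micchelli and T.J. Rivlin, 'A survey of optimal recovery', in *Optimal estimation in approximation theory* (Plenum, New York, 1977), pp. 1–54.

[15] V.A. Morozov, 'On the solution of functional equations by the method of regularization', *Soviet Math. Dokl.* **7** (1966), 414–417.

[16] M. Neykov, 'On the minimax rate of the Gaussian sequence model under bounded convex constraints', *IEEE Trans. Inform. Theory* **69** (2023), 1244–1260.

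[17] A. Pietsch, 'Absolut $p$-summierende Abbildungen in normierten Räumen', *Studia Math.* **28** (1967), 333–353.

[18] D. Russo and J. Zou, 'How much does your data exploration overfit? Controlling bias via information usage', *IEEE Trans. Inform. Theory* **66** (2020), 302–323.

[19] M. Sion, 'On general minimax theorems', *Pacific J. Math.* **8** (1958), 171–176.

[20] B. Stankewitz, 'Smoothed residual stopping for statistical inverse problems via truncated SVD estimation', *Electron. J. Stat.* **14** (2020), 3396–3428.

[21] V. Strassen, 'The existence of probability measures with given marginals', *Ann. Math. Statist.* **36** (1965), 423–439.
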